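# A-Learning with a Large Convex Baseline Model and Treatment-Independent Errors: The Variance Is a Generalized Cross-Validation Score

Claude

*Autonomous unpublished manuscript*

## Abstract

In the A-learning loss of Lu, Zhang and Zeng, the treatment contrast is fitted together with a working model for the baseline, which may be wrong. A richer working model removes more variation but uses up more of the data. We determine this trade-off for randomized trials with a linear contrast of fixed dimension and errors independent of treatment. The baseline may be fitted under any convex penalty, with degrees of freedom proportional to the sample size. Suppose that the errors have a density, that the fit leaves a non-vanishing share of residual degrees of freedom, and that its residuals satisfy Lindeberg-type conditions. We show that the contrast estimator is then asymptotically normal, and that its variance is a matrix form of the generalized cross-validation score of the baseline fit. Neither sparsity nor a Gaussian design is needed. For identically distributed errors with finite variance, we find the exact condition on the error law under which the underlying expansion holds for all such penalties. In the same setting, the two-step adaptive lasso selects the right variables but can lose oracle efficiency by an arbitrarily large factor. Changing one matrix restores the oracle property.

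**Keywords:** A-learning; Convex regularization; Degrees of freedom; Generalized cross-validation; Variable selection

## 1 Introduction

An optimal treatment rule depends on the mean outcome only through the contrast between treatments. A-learning [1] exploits this by modelling the contrast and treating the baseline mean as a nuisance. Lu, Zhang and Zeng [2] expressed the idea as a quadratic loss, minimized jointly over the contrast and a working model for the baseline. In a randomized trial their estimator is asymptotically normal for a smooth working model of fixed dimension, right or wrong. A second, adaptive lasso step selects the variables that enter the rule.

The simulations in [2] suggest that richer working models tend to be more efficient, but they contain an exception. In their Table 7, with 50 covariates and 200 patients, the linear working model has mean squared error 1.08 and the constant model 0.63. With 400 patients the order is reversed. Asymptotics for a fixed working model charge nothing for fitting it, and cannot describe such a trade-off. This raises a question. If the baseline is fitted inside the loss by a lasso, an additive model or a shape-constrained method that spends a fixed fraction of the degrees of freedom, what is the variance of the estimated contrast?

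Most theory for flexible baselines makes their estimation error negligible. It does so through sparsity ([3], [4]), through cross-fitting a convergent learner ([5], [6]), or through stability together with a convergence rate [7]. The recent sharp bound in [8] for general learners and unknown propensity contains the squared stochastic error of the learner, which need not vanish here. When the degrees of freedom are proportional to the sample size, limit laws are known for least squares ([9], [10]) and for unpenalized smooth M-estimators [11]. For penalized estimators they are known under Gaussian designs ([12], [13]), designs with independent entries [14], and rotationally invariant designs [15].

Two earlier works are closest to ours. Bellec and Zhang [13] treat convex penalties in a correctly specified linear model with Gaussian design and noise. Their standard errors involve the residual norm divided by the residual degrees of freedom, so the form of our scalar variance is known in that setting. Rosenbaum [16] observed that, at the true effect, the residuals of any baseline fit are independent of the assignments. This gives exact tests, but it does not give the precision of the resulting estimator.

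In this article we show that randomization of the treatment can replace the distributional assumptions on the design. We assume a linear contrast of fixed dimension, treatment-independent errors with a density, and regularity of the residuals and their degrees of freedom. For any convex penalty meeting these conditions, the estimator is asymptotically normal with a variance given by generalized cross-validation (GCV) [17]. This holds even when GCV does not estimate prediction error. Section 2 states this result, its converse and its consequences for variable selection and tuning. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Method

### 2.1 Estimation Framework

Patient $i$ has covariates $X_i$, treatment $A_i\in\{0,1\}$ and response $Y_i$. The dimension of $X_i$ may grow with $n$. The vector $\tilde X_i\in\mathbb R^d$, with $d$ fixed, is a function of $X_i$ that holds the candidate variables for the rule, usually including an intercept. We assume throughout:

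**(C1)** For a fixed $\beta_0$ and an arbitrary function $h_0$, which may depend on $n$,
$$Y_i=h_0(X_i)+A_i\beta_0^T\tilde X_i+\varepsilon_i .$$
Given the covariates, $A_1,\dots,A_n,\varepsilon_1,\dots,\varepsilon_n$ are mutually independent, and $\pi_i=P(A_i=1\mid X_1,\dots,X_n)$ is known.

The error law may thus depend on the covariates but not on the treatment. All simulation models in [2] are of this type. The optimal rule is $I(\beta_0^T\tilde X>0)$.

We describe a working model by a closed proper convex function $J=J_n$ of the fitted baseline vector $\phi\in\mathbb R^n$. It may depend on the covariates, but not on treatments or responses. The estimator $(\tilde\beta,\tilde\phi)$ minimizes
$$\frac12\sum_{i=1}^n\big[Y_i-\phi_i-\beta^T\tilde X_i(A_i-\pi_i)\big]^2+J(\phi). \tag{2.1}$$
The constant and linear working models of [2] correspond to $J=0$ on a subspace and $J=\infty$ elsewhere. Other choices give the lasso, elastic net, kernel ridge regression, trend filtering, and monotone or convex regression.

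For $z\in\mathbb R^n$, let
$$F(z)=\min_\phi\{\tfrac12\|z-\phi\|^2+J(\phi)\},$$
and let $r(z)$ be the residual $z-\phi$ at the minimum. The function $F$ is convex, $\nabla F=r$, and $r$ is 1-Lipschitz [18]. Let $W$ be the matrix with rows $(A_i-\pi_i)\tilde X_i^T$. Then $\tilde\beta$ minimizes $F(Y-W\beta)$. Put
$$y=Y-W\beta_0,\qquad r_i=r_i(y).$$
Given the covariates, $y$ is independent of the treatments.

With $Z\sim N(0,I_n)$, define
$$\ell_i(z)=E\,\partial_i r_i(z+Z/\sqrt n)\in[0,1].$$
This is the share of a residual degree of freedom held by patient $i$. For a linear smoother it is one minus the leverage. Set
$$B(z)=\frac1n\sum_i\pi_i(1-\pi_i)\ell_i(z)\tilde X_i\tilde X_i^T,\qquad \Omega_n=\frac1n\sum_i\pi_i(1-\pi_i)r_i^2\tilde X_i\tilde X_i^T, \tag{2.2}$$
and write $B_n=B(y)$, $\Sigma_n=B_n^{-1}\Omega_nB_n^{-1}$ and $\xi_n=W^Tr(y)/\sqrt n$.

These matrices can be estimated with one extra fit. Let $\tilde y=Y-W\tilde\beta$, draw $Z$ independently of the data, and take either
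$$\hat\ell_i=\sqrt n\,Z_i\{r_i(\tilde y+Z/\sqrt n)-r_i(\tilde y)\}\quad\text{or}\quad \hat\ell_i=\partial_ir_i(\tilde y+Z/\sqrt n). \tag{2.3}$$
The first choice is the Monte Carlo device of [19] and [20]. With the second choice and the lasso, $\widehat{\rm df}=\sum_i(1-\hat\ell_i)$ is the rank of the active columns in the perturbed fit [21]. Define $\hat B$ and $\hat\Omega$ by substituting $\hat\ell_i$ and $r_i(\tilde y)$ in (2.2), and let $\hat\Sigma=\hat B^{-1}\hat\Omega\hat B^{-1}$.

### 2.2 Asymptotic properties

For an error $\varepsilon$ and $h>0$, let
$$f_h(u)=h^{-2}E(h-|\varepsilon-u|)_+ .$$
This is the density of $\varepsilon$ after smoothing with a triangular kernel of half-width $h$. We call the law of $\varepsilon$ *flat* if $\|f_{2h}-f_h\|_1\to0$ as $h\to0$.

Every law with a density $f$ is flat, because $f_h\to f$ in $L^1$. A law with an atom of mass $w$ at $a$ is not flat, because the masses that $f_h$ and $f_{2h}$ give to $[a-h,a+h]$ tend to $w$ and $3w/4$. Writing $f_{i,h}$ for the smoothed density of $\varepsilon_i$ given the covariates, we use the averaged condition

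**(C2)** For every $t>0$, $\ n^{-1}\sum_i\|f_{i,2t/\sqrt n}-f_{i,t/\sqrt n}\|_1\to0$.

It holds whenever the errors share a fixed flat law.

The Appendix lists three regularity conditions. Condition (A1) bounds fourth moments of $\tilde X_i$. Condition (A2) keeps $B_n$ away from singularity and bounds the weighted mean squared residual. Condition (A3) keeps $\Omega_n$ away from singularity and prevents one residual from dominating. Section 3.1 verifies them for a large class of penalties.

**Theorem 1.** *Assume (C1), (C2), (A1) and (A2). A minimizer of (2.1) exists with probability tending to one, and any minimizer satisfies*
$$\sqrt n(\tilde\beta-\beta_0)=B_n^{-1}\xi_n+o_p(1). \tag{2.4}$$
*Moreover $\hat B-B_n$ and $\hat\Omega-\Omega_n$ tend to zero in probability. If (A3) also holds, then for every fixed matrix $M$ of full row rank,*
$$(M\hat\Sigma M^T)^{-1/2}M\sqrt n(\tilde\beta-\beta_0)\to N(0,I)$$
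*in distribution.*

For a constant treatment effect ($\tilde X_i=1$) and $\pi_i=\pi$, the variance is
$$\hat\Sigma=\frac{1}{\pi(1-\pi)}\cdot\frac{\mathrm{RSS}/n}{(1-\widehat{\rm df}/n)^2}=\frac{\mathrm{GCV}}{\pi(1-\pi)}, \tag{2.5}$$
where $\mathrm{RSS}=\|r(\tilde y)\|^2$. Among working models covered by the theorem, a richer one therefore improves first-order precision exactly when it lowers the GCV score to first order.

The next result shows that flatness is the exact requirement on a common error law with finite variance.

**Theorem 2.** *Let the errors be independent with a common law that is not flat, and let $0<E\varepsilon^2<\infty$. In model (C1), take $\tilde X_i=1$, $\pi_i=1/2$, $h_0=0$ and $\beta_0=0$. There are convex penalties $J_n$ satisfying (A1)–(A3) for which (2.4) fails and, along a subsequence, $\sqrt n\tilde\beta$ has a non-normal limit.*

Discrete outcomes can still be handled. Add independent $N(0,\tau_n^2)$ noise to the responses, with $\tau_n\to0$ and $\sqrt n\tau_n\to\infty$. The new errors have densities $f_i$ with $\|f_{i,h}-f_i\|_1\le h/\tau_n$. Hence (C2) holds, even if the original errors are fixed numbers.

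We turn to variable selection. For a positive definite $G$, let $\hat\beta^G$ minimize the adaptive lasso criterion [22]
$$(\beta-\tilde\beta)^TG(\beta-\tilde\beta)+\lambda_n\sum_{j=1}^d|\beta_j|/|\tilde\beta_j|. \tag{2.6}$$
The second step in [2] freezes the fitted baseline and penalizes the remaining squared loss. Since $W^Tr(\tilde y)=0$, that step is (2.6) with $G=\hat U=W^TW/n$. We propose $G=\hat B$, in the spirit of the least squares approximation of [23].

Let $\mathcal S=\{j:\beta_{0j}\ne0\}$, assumed nonempty. Let $\beta^{\rm or}$ be the oracle estimator, which minimizes (2.1) subject to $\beta_{\mathcal S^c}=0$.

**Theorem 3.** *Assume (C1), (C2), (A1) and (A2), and let $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$. Then:*

*(i) both $\hat\beta^{\hat B}$ and $\hat\beta^{\hat U}$ have support $\mathcal S$ with probability tending to one;*

*(ii) $\sqrt n(\hat\beta^{\hat B}-\beta^{\rm or})=o_p(1)$;*

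*(iii) the estimator with a frozen baseline satisfies*
$$\sqrt n(\hat\beta^{\hat U}_{\mathcal S}-\beta^{\rm or}_{\mathcal S})=\big(\hat U_{\mathcal{SS}}^{-1}\hat U_{\mathcal{SS}^c}-\hat B_{\mathcal{SS}}^{-1}\hat B_{\mathcal{SS}^c}\big)\sqrt n\,\tilde\beta_{\mathcal S^c}+o_p(1).$$

The term in (iii) is noise from the discarded variables. It vanishes when $\hat B$ is asymptotically proportional to $\hat U$, as for the constant and linear working models of fixed dimension in [2]. Section 3.2 shows that it can be large.

**Remark.** Suppose that $\pi_i=\pi_i(\alpha_0)$ is estimated by $\hat\pi_i=\pi_i(\hat\alpha)$, where $\alpha$ has fixed dimension and $\hat\alpha-\alpha_0=O_p(n^{-1/2})$. Suppose also that $|\pi_i(\alpha)-\pi_i(\alpha')|\le C_i\|\alpha-\alpha'\|$ with $n^{-1}\sum_iC_i^4=O(1)$. Under the other conditions for (2.4), that expansion holds with $\xi_n$ replaced by $n^{-1/2}\sum_i(A_i-\hat\pi_i)\tilde X_ir_i$.

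### 2.3 Computation and Tuning

The procedure has three steps.

- Step 1: Solve the convex problem (2.1).
- Step 2: Refit the baseline once to $\tilde y+Z/\sqrt n$, and compute $\hat B$ and $\hat\Sigma$ from (2.3).
- Step 3: Solve (2.6) with $G=\hat B$. This is a lasso problem, so LARS [24] gives its whole path.

The working model can be chosen from the same data. Given $K$ candidate penalties and a small fixed $\epsilon>0$, let $\hat k$ minimize
$$\log\operatorname{tr}\hat\Sigma^{(k)}+\epsilon T_k,$$
where the $T_k$ are independent uniform variables on $[0,1]$ that break near-ties.

**Corollary 1.** *Let $K$ be fixed, and let every candidate satisfy all conditions of Theorem 1. Then the normal limit in Theorem 1 holds for the selected fit, and*
$$\operatorname{tr}\Sigma_n^{(\hat k)}\le\{e^\epsilon+o_p(1)\}\min_k\operatorname{tr}\Sigma_n^{(k)}.$$

## 3 Examples

### 3.1 A penalized linear baseline with many covariates

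Let $X_i\in\mathbb R^q$, and fit $\phi_i=\gamma^TX_i$ with penalty $g(\gamma)+n\kappa\|\gamma\|^2/2$. Here $\kappa>0$ is fixed, and $g=g_n$ is any nonrandom closed convex function with $g\ge0=g(0)$. This includes the elastic net and its group and fused versions.

**Corollary 2.** *Assume (C1), with independent and identically distributed patients. Let $(\tilde X_i,\pi_i,\varepsilon_i)$ be a sequence that does not change with $n$, with $\varepsilon_i$ independent of the covariates and having a density. Suppose that $U=E\{\pi_1(1-\pi_1)\tilde X_1\tilde X_1^T\}$ is positive definite and that, for a constant $C$ and all $\gamma$,*
$$q\le Cn,\qquad E(\gamma^TX_1)^4\le C\|\gamma\|^4,\qquad E\{h_0(X_1)^4+\varepsilon_1^4+\|\tilde X_1\|^4\}\le C .$$
*Then (C2) and (A1)–(A3) hold for the penalty above, so Theorems 1 and 3 apply.*

The covariates may be discrete, dependent on one another, and more numerous than the patients. The baseline need not be linear or sparse, and its fit need not converge.

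### 3.2 Unequal leverage

Let $\tilde X_i=(1,s_i)^T$, with $s_i=1$ for half of the patients and $s_i=-1$ for the rest. Take $\pi_i=1/2$, $N(0,\sigma^2)$ errors and $\mathcal S=\{1\}$. Suppose that a fraction $1-\theta$ of the first group come from sites with one patient each, where $0<\theta<1$. The working model has a common intercept and a separate parameter for each such site, and it contains $h_0$.

Patients at these sites have $\ell_i=r_i=0$, while $\ell_i\to1$ for the others. Therefore
$$\hat U\to\tfrac14I,\qquad B_n\to B=\frac18\begin{pmatrix}1+\theta&\theta-1\\ \theta-1&1+\theta\end{pmatrix},\qquad \Omega_n\to\sigma^2B .$$
The oracle and $\hat\beta_1^{\hat B}$ have asymptotic variance $\sigma^2/B_{11}=8\sigma^2/(1+\theta)$. The frozen-baseline estimator is equivalent to $\tilde\beta_1$, whose asymptotic variance is $\sigma^2(B^{-1})_{11}=2\sigma^2(1+\theta)/\theta$. The ratio is
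$$(1+\theta)^2/(4\theta),$$
which is unbounded as $\theta\to0$.

This example also separates (2.5) from prediction error. The site parameters cannot be predicted from other patients and may be arbitrarily large. They affect neither GCV nor the variance of the estimator.

## 4 Discussion

GCV was introduced as a substitute for leave-one-out prediction error. Under the conditions of Theorem 1 it has a second meaning: it measures the randomization variance of a treatment effect fitted jointly with a convex baseline. This gives a quantitative answer to the question of how rich the working model in [2] should be.

The main restriction is that the error law is the same in both arms. This is stronger than the conditional mean model of [2], and cross-fitting does not need it. It cannot be dropped for general convex penalties. For example, a multiple of $\sum_i|\phi_i|$ gives a Huber estimator, whose estimating function is biased when the mean Huber score differs between arms.

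We have also kept the dimension of the contrast fixed, so the theory does not reproduce the large-dimension tables of [2]. Growing contrasts, nonconvex working models and fits with a vanishing share of residual degrees of freedom are not covered. Our results are asymptotic, and we have not studied their finite-sample accuracy numerically.

## References

1. Murphy SA. Optimal dynamic treatment regimes. Journal of the Royal Statistical Society, Series B. 2003; 65:331–366.
2. Lu W, Zhang HH, Zeng D. Variable selection for optimal treatment decision. Statistical Methods in Medical Research. 2013; 22:493–504.
3. Shi C, Song R, Lu W. Robust learning for optimal treatment decision with NP-dimensionality. Electronic Journal of Statistics. 2016; 10:2894–2921.
4. Bloniarz A, Liu H, Zhang CH, Sekhon JS, Yu B. Lasso adjustments of treatment effect estimates in randomized experiments. Proceedings of the National Academy of Sciences. 2016; 113:7383–7390.
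5. Wager S, Du W, Taylor J, Tibshirani RJ. High-dimensional regression adjustments in randomized experiments. Proceedings of the National Academy of Sciences. 2016; 113:12673–12678.
6. Chernozhukov V, et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal. 2018; 21:C1–C68.
7. Chen Q, Syrgkanis V, Austern M. Debiased machine learning without sample-splitting for stable estimators. 2022; arXiv:2206.01825.
8. Gu Y. Optimal use of a black-box learner in semiparametric estimation. 2026; arXiv:2607.21541.
9. Cattaneo MD, Jansson M, Newey WK. Inference in linear regression models with many covariates and heteroscedasticity. Journal of the American Statistical Association. 2018; 113:1350–1361.
10. Lu X, Yang F, Wang Y. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. 2023; arXiv:2309.02073.
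11. Lei L, Bickel PJ, El Karoui N. Asymptotics for high dimensional regression M-estimates: fixed design results. Probability Theory and Related Fields. 2018; 172:983–1079.
12. Javanmard A, Montanari A. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. IEEE Transactions on Information Theory. 2014; 60:6522–6554.
13. Bellec PC, Zhang CH. Debiasing convex regularized estimators and interval estimation in linear models. Annals of Statistics. 2023; 51:391–436.
14. Han Q, Shen Y. Universality of regularized regression estimators in high dimensions. Annals of Statistics. 2023; 51:1799–1823.
15. Li Y, Sur P. Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. 2023; arXiv:2309.07810.
16. Rosenbaum PR. Covariance adjustment in randomized experiments and observational studies. Statistical Science. 2002; 17:286–327.
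17. Craven P, Wahba G. Smoothing noisy data with spline functions. Numerische Mathematik. 1979; 31:377–403.
18. Moreau JJ. Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France. 1965; 93:273–299.
19. Girard DA. A fast 'Monte-Carlo cross-validation' procedure for large least squares problems with noisy data. Numerische Mathematik. 1989; 56:1–23.
20. Ye J. On measuring and correcting the effects of data mining and model selection. Journal of the American Statistical Association. 1998; 93:120–131.
21. Tibshirani RJ, Taylor J. Degrees of freedom in lasso problems. Annals of Statistics. 2012; 40:1198–1232.
22. Zou H. The adaptive lasso and its oracle properties. Journal of the American Statistical Association. 2006; 101:1418–1429.
23. Wang H, Leng C. Unified LASSO estimation by least squares approximation. Journal of the American Statistical Association. 2007; 102:1039–1048.
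24. Efron B, Hastie T, Johnstone I, Tibshirani R. Least angle regression. Annals of Statistics. 2004; 32:407–499.
25. Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013.
26. Bellec PC, Zhang CH. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Annals of Statistics. 2021; 49:1864–1903.
27. Metropolis N, Rosenbluth AW, Rosenbluth MN, Teller AH, Teller E. Equation of state calculations by fast computing machines. Journal of Chemical Physics. 1953; 21:1087–1092.
28. Pollard D. Asymptotics for least absolute deviation regression estimators. Econometric Theory. 1991; 7:186–199.

## Appendix

### Regularity Conditions

**(A1)** $n^{-1}\sum_i\|\tilde X_i\|^4=O(1)$ and $\max_i\|\tilde X_i\|^4=o(n)$.

**(A2)** $1/\lambda_{\min}(B_n)=O_p(1)$ and $n^{-1}\sum_i\|\tilde X_i\|^2r_i^2=O_p(1)$.

**(A3)** $1/\lambda_{\min}(\Omega_n)=O_p(1)$ and $\max_i\|\tilde X_i\||r_i|=o_p(\sqrt n)$.

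For random covariates, (A1) and (C2) are required almost surely, while (A2) and (A3) refer to the joint law. The three lemmas below are proved conditionally on the covariates. The convergence in probability that they give then also holds unconditionally.

We use three known inequalities.

- *Gaussian Poincaré* [25, Theorem 3.20]: for locally Lipschitz $u$, $\operatorname{Var}u(Z)\le E\|\nabla u(Z)\|^2$.
- *Convex Poincaré* [25, Theorem 3.17]: the same bound holds for a differentiable convex function of independent variables with values in $[0,1]$.
- *Second-order Stein* [26]: for Lipschitz $g:\mathbb R^n\to\mathbb R^n$, $E\{Z^Tg(Z)-\operatorname{div}g(Z)\}^2\le E\|g(Z)\|^2+E\|\nabla g(Z)\|_F^2$.

Write $P_su(z)=Eu(z+\sqrt sZ)$, and let $\circ$ denote the coordinatewise product.

### Preliminary Lemmas

The first lemma says that a Gaussian perturbation of $y$ whose length is of order one is asymptotically invisible to every Lipschitz function.

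**Lemma 1.** *Under (C1) and (C2), for every fixed $L>0$,*
$$\sup_u\|P_{L/n}u(y)-u(y)\|_{L^2}\to0,$$
*where the supremum is over 1-Lipschitz functions $u:\mathbb R^n\to\mathbb R$.*

*Proof.* Translating $u$, we may take $y_i=\varepsilon_i$. Put $h=n^{-1/2}$ and fix $\delta=2^{-k}$. Add independent triangular noise of half-width $\delta h$ to each coordinate of $y$, and call the result $y^0$. Then $\|y^0-y\|\le\delta$, and $y_i^0$ has density $g_i=f_{i,\delta h}$.

Applying (C2) at $2k$ successive scales gives $n^{-1}\sum_i\|g_i-f_{i,h/\delta}\|_1\to0$. The derivative of $f_{i,h/\delta}$ has $L^1$ norm at most $2\delta/h$. Hence, uniformly in $a\in\mathbb R$,
$$n^{-1}\sum_i\|g_i(\cdot+a)-g_i\|_1\le2\delta|a|/h+o(1). \tag{A.1}$$

Let $\tau^2=L/(2n)$. Independently in each coordinate, make one Metropolis step [27]. That is, propose $y_i^0+\tau Z_i$ and accept it with probability $\min\{1,g_i(y_i^0+\tau Z_i)/g_i(y_i^0)\}$. Call the result $y^1$. By reversibility, the pair $(y^0,y^1)$ is exchangeable.

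Given $Z_i$, the probability of rejection is $\frac12\|g_i(\cdot+\tau Z_i)-g_i\|_1$. So (A.1) gives
$$e^2:=E\|y^1-y^0-\tau Z\|^2=\frac{\tau^2}2\sum_iE\big[Z_i^2\|g_i(\cdot+\tau Z_i)-g_i\|_1\big]\le\delta L^{3/2}+o(1).$$
By the Gaussian Poincaré inequality, $u(y^0+\tau Z)$ has conditional variance at most $\tau^2$ given $y^0$. Therefore
$$\|u(y^1)-P_{\tau^2}u(y^0)\|_{L^2}\le e+\tau .$$
We use this bound twice. First exchange $y^0$ and $y^1$. Then apply the original bound to the 1-Lipschitz function $P_{\tau^2}u$. This gives
$$\|u(y^0)-P_{\tau^2}u(y^1)\|_{L^2}\le e+\tau,\qquad \|P_{\tau^2}u(y^1)-P_{2\tau^2}u(y^0)\|_{L^2}\le e+\tau .$$
Consequently $\|P_{L/n}u(y)-u(y)\|_{L^2}\le2(\delta+e+\tau)$. Let $n\to\infty$ and then $\delta\to0$. ∎

Now fix $t\in\mathbb R^d$, and put $c_i=t^T\tilde X_i/\sqrt n$ and $v_i=\pi_i(1-\pi_i)c_i^2$. By (A1),
$$\sum_ic_i^2=O(1),\quad \sum_i|c_i|^3=O(n^{-1/2}),\quad \|v\|=O(n^{-1/2}),\quad n\max_ic_i^4\to0 .$$
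Let $F_s=P_sF$. Gaussian integration by parts gives
$$q_s(z):=\sum_iv_i\partial_i^2F_s(z)=s^{-1/2}E\{(v\circ Z)^Tr(z+\sqrt sZ)\}.$$
In particular $q_{1/n}(z)=t^TB(z)t$. Since $r$ is 1-Lipschitz and $0\le\partial_i^2F\le1$ almost everywhere,
$$|q_{L/n}(z)-q_{L/n}(z')|\le CL^{-1/2}\|z-z'\|,\qquad |\partial_i^3F_s|\le s^{-1/2}. \tag{A.2}$$
Here $C$ does not depend on $n$, $L$ or $J$.

**Lemma 2.** *Assume (C1), (C2) and (A1). Let $a=a_n\in\mathbb R^n$ be independent of $y$, with $\|a\|$ bounded by a constant. Then $B(y+a)-B(y)=o_p(1)$.*

*Proof.* For $L>1$ we have $q_{L/n}=P_{(L-1)/n}q_{1/n}$, and $q_{1/n}$ has a bounded Lipschitz constant. Lemma 1, applied conditionally on $a$, gives
$$q_{1/n}(y+a)=q_{L/n}(y+a)+o_p(1),\qquad q_{1/n}(y)=q_{L/n}(y)+o_p(1). \tag{A.3}$$
By (A.2), $|q_{L/n}(y+a)-q_{L/n}(y)|\le CL^{-1/2}\|a\|$. Let $n\to\infty$ and then $L\to\infty$. Since $t$ is arbitrary and $d$ is fixed, the claim follows. ∎

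**Lemma 3.** *Assume (C1), (C2) and (A1). For every sequence of convex penalties and every $T<\infty$,*
$$\sup_{\|t\|\le T}\Big|F(y-Wt/\sqrt n)-F(y)+t^T\xi_n-\tfrac12t^TB_nt\Big|=o_p(1).$$

*Proof.* Fix $t$ and let $\eta=Wt/\sqrt n$, so that $\eta_i=c_i(A_i-\pi_i)$ and $\|\eta\|$ is bounded. Put
$$D(t)=F(y-\eta)-F(y)+r(y)^T\eta .$$

*Step 1: concentration.* Given $y$, $D(t)$ is a convex function of $(A_1,\dots,A_n)$, with partial derivatives $c_i\{r_i(y)-r_i(y-\eta)\}$. The convex Poincaré inequality bounds its conditional variance by $\max_ic_i^2\,E\|\eta\|^2\to0$. Thus
$$D(t)=u(y)+o_p(1),\qquad u(z):=EF(z-\eta)-F(z).$$

*Step 2: smoothing.* We have $\|\nabla u\|\le E\|\eta\|=O(1)$. With $s=L/n$ and $L>1$ fixed, Lemma 1 gives $u(y)=P_su(y)+o_p(1)$.

*Step 3: expansion.* For every $z$,
$$P_su(z)=EF_s(z-\eta)-F_s(z)=-\int_0^1\sum_iE\{\eta_i\partial_iF_s(z-\theta\eta)\}\,d\theta .$$
For a smooth function $g$ of one variable,
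$$E\{\eta_ig(\eta_i)\}=c_i\pi_i(1-\pi_i)\{g(c_i-c_i\pi_i)-g(-c_i\pi_i)\}.$$
By the mean value theorem, this differs from $v_iEg'(\eta_i)$ by at most $|c_i|^3\sup|g''|$. Apply this to each summand, conditionally on the other coordinates of $\eta$. Using both parts of (A.2), we obtain, uniformly in $z$,
$$P_su(z)=\int_0^1\theta\,Eq_s(z-\theta\eta)\,d\theta+O\Big(s^{-1/2}\sum_i|c_i|^3\Big)=\tfrac12q_s(z)+O(L^{-1/2}).$$

By (A.3), $q_s(y)=t^TB_nt+o_p(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves $D(t)=\frac12t^TB_nt+o_p(1)$.

Finally, $\|\nabla D(t)\|\le\|W\|_F^2\|t\|/n\le C\|t\|$, and $B_n$ is bounded. A finite net therefore makes the convergence uniform on $\|t\|\le T$. ∎

### Proof of Theorem 1

Let $\mathcal G_n$ be generated by the covariates and $y$. Given $\mathcal G_n$, the vector $\xi_n$ is a sum of independent centred terms and has covariance $\Omega_n$. By (A2), both $\xi_n$ and $t^*=B_n^{-1}\xi_n$ are $O_p(1)$.

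We use the convexity argument of [28]. On the sphere $\|t-t^*\|=\epsilon$, the quadratic $-t^T\xi_n+\frac12t^TB_nt$ exceeds its value at $t^*$ by at least $\lambda_{\min}(B_n)\epsilon^2/2$. By Lemma 3 and (A2), with probability tending to one, the convex function $F(y-Wt/\sqrt n)$ is also larger on this sphere than at its centre. Its minimum is then attained, and all minimizers lie inside the sphere. This proves (2.4).

Next, $\|r(\tilde y)-r(y)\|\le\|W(\tilde\beta-\beta_0)\|=O_p(1)$. Hence
$$n^{-1}\sum_i\|\tilde X_i\|^2\{r_i(\tilde y)-r_i\}^2\le O_p(1)\max_i\|\tilde X_i\|^2/n=o_p(1).$$
The Cauchy–Schwarz inequality and (A2) give $\hat\Omega-\Omega_n=o_p(1)$.

By (A.2), the map $t\mapsto B(y-Wt/\sqrt n)$ has a bounded Lipschitz constant. Lemma 2, a finite net and (2.4) then give $B(\tilde y)-B_n=o_p(1)$.

To compare $\hat B$ with $B(\tilde y)$, condition on the data and put
$$g(Z)=\sqrt n\{r(\tilde y+Z/\sqrt n)-r(\tilde y)\}.$$
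This map is 1-Lipschitz and vanishes at zero. For the first choice in (2.3), $t^T\hat Bt=(v\circ Z)^Tg(Z)$. Its mean is $t^TB(\tilde y)t$, and its gradient has norm at most $2\|Z\|\max_iv_i$. By the Gaussian Poincaré inequality, its variance is at most $4n\max_iv_i^2\to0$.

The second choice in (2.3) gives $t^T\hat Bt=\operatorname{div}(v\circ g)(Z)$. By the second-order Stein inequality, the mean squared difference between the two choices is at most $2n\max_iv_i^2\to0$. Thus $\hat B-B_n=o_p(1)$ in both cases.

Finally assume (A3), and let $M_n=(M\Sigma_nM^T)^{-1/2}MB_n^{-1}$. This matrix is $\mathcal G_n$-measurable and satisfies $M_n\Omega_nM_n^T=I$, so it is $O_p(1)$. By (A3), the summands of $M_n\xi_n$ are bounded by a $\mathcal G_n$-measurable quantity that is $o_p(1)$. The Lindeberg theorem shows that the conditional law of $M_n\xi_n$ given $\mathcal G_n$ converges in probability to $N(0,I)$. The eigenvalues of $\Sigma_n$ are bounded away from zero and infinity in probability, so we may replace $\Sigma_n$ by $\hat\Sigma$. ∎

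### Proof of Theorem 2

Since the law is not flat, $\|f_{2h}-f_h\|_1$ is bounded away from zero along some sequence $h\to0$. Also $\|f_h-f_{h'}\|_1\to0$ whenever $h/h'\to1$, because this holds for the kernels themselves. We may therefore take $h=n^{-1/2}$, with $\|f_{2h}-f_h\|_1\ge c>0$ along a subsequence of sample sizes.

Define $\psi_n(0)=0$ and
$$\psi_n'=\tfrac12+\tfrac12I(f_{2h}>f_h),$$
and let $\rho_n$ be a primitive of $\psi_n$. A convex function with a 1-Lipschitz gradient is the envelope $F$ of some closed convex $J$, namely $J=F^*-\frac12\|\cdot\|^2$ [18]. Choose $J_n$ so that $F(z)=\sum_i\rho_n(z_i)$. Then $\ell_i\ge1/2$ and $|\varepsilon_i|/2\le|r_i|\le|\varepsilon_i|$, so (A1)–(A3) hold.

Let $\zeta_i=2A_i-1$. The quantity $\tilde t=\sqrt n\tilde\beta/2$ is the root of the decreasing function
$$S(t)=h\sum_i\zeta_i\psi_n(\varepsilon_i-th\zeta_i).$$
The difference $S(0)-S(t)$ has variance at most $t^2/n$ and mean
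$$\Lambda_n(t)=\frac1{2h}E\{\psi_n(\varepsilon+th)-\psi_n(\varepsilon-th)\}.$$
The function $\Lambda_n$ is odd, with slopes in $[1/2,1]$.

Pass to a further subsequence on which $\Lambda_n\to\Lambda$ locally uniformly and $E\psi_n(\varepsilon)^2\to\omega>0$. Since $\psi_n(\varepsilon)^2\le\varepsilon^2$, the law of large numbers and the Lindeberg theorem show that $S(0)$ converges to $N\sim N(0,\omega)$, conditionally on $\mathcal G_n$. By monotonicity,
$$\tilde t=\Lambda^{-1}\{S(0)\}+o_p(1).$$

For $t>0$, integration gives
$$\frac2{t^2}\int_0^t\Lambda_n=\frac{E\{\rho_n(\varepsilon+th)+\rho_n(\varepsilon-th)-2\rho_n(\varepsilon)\}}{t^2h^2}=\int\psi_n'f_{th}.$$
The values at $t=2$ and $t=1$ differ by $\frac14\|f_{2h}-f_h\|_1\ge c/4$. Hence $\Lambda$ is not linear. A continuous increasing transform of a normal variable is normal only if the transform is affine. So the limit $\Lambda^{-1}(N)$ is not normal.

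If (2.4) held, then $\tilde t=S(0)/(4B_n)+o_p(1)$. Along a further subsequence, $(B_n,S(0))$ converges to $(B_\infty,N)$ with independent components. We would have $4B_\infty=N/\Lambda^{-1}(N)$. Independence forces this ratio to be constant, which contradicts the nonlinearity of $\Lambda$. ∎

### Proof of Theorem 3

Let $U_n=n^{-1}\sum_i\pi_i(1-\pi_i)\tilde X_i\tilde X_i^T$. By (A1), $\hat U-U_n=o_p(1)$, and $U_n\succeq B_n$. So for both choices of $G$, the matrix is positive definite with probability tending to one, and $G$ and $G^{-1}$ are $O_p(1)$.

Let $w_j=\operatorname{sign}(\beta_{0j})/|\tilde\beta_j|$ for $j\in\mathcal S$. Define $\check\beta_{\mathcal S^c}=0$ and
$$\check\beta_{\mathcal S}=\tilde\beta_{\mathcal S}+G_{\mathcal{SS}}^{-1}G_{\mathcal{SS}^c}\tilde\beta_{\mathcal S^c}-\tfrac12\lambda_nG_{\mathcal{SS}}^{-1}w. \tag{A.4}$$
The last term is $o_p(n^{-1/2})$, and $\check\beta-\beta_0=O_p(n^{-1/2})$. Thus $\check\beta_{\mathcal S}$ has the correct signs with probability tending to one, and it then satisfies the optimality equations of (2.6) on $\mathcal S$.

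For $j\notin\mathcal S$, the optimality condition is
$$2|\tilde\beta_j|\,\big|[G(\check\beta-\tilde\beta)]_j\big|\le\lambda_n .$$
The left side is $O_p(1/n)$, so this also holds with probability tending to one. By strict convexity $\hat\beta^G=\check\beta$ on that event, which proves (i).

Apply Theorem 1 to the columns in $\mathcal S$. The vector $y$ is unchanged, so
$$\sqrt n(\beta^{\rm or}_{\mathcal S}-\beta_{0,\mathcal S})=B_{n,\mathcal{SS}}^{-1}\xi_{n,\mathcal S}+o_p(1).$$
Substituting $\xi_n=B_n\sqrt n(\tilde\beta-\beta_0)+o_p(1)$ gives
$$\beta^{\rm or}_{\mathcal S}=\tilde\beta_{\mathcal S}+\hat B_{\mathcal{SS}}^{-1}\hat B_{\mathcal{SS}^c}\tilde\beta_{\mathcal S^c}+o_p(n^{-1/2}).$$
Comparison with (A.4) proves (ii) and (iii). ∎

### Proof of the Remark

Define
$$R(a)=\sup_{\|t\|\le T}\big|F(y+a-Wt/\sqrt n)-F(y+a)+t^T\xi_n-\tfrac12t^TB_nt\big|.$$
This function of $a$ has a bounded Lipschitz constant. If $a$ has bounded norm and depends only on the covariates, then $R(a)=o_p(1)$. To see this, apply Lemma 3 at $y+a$ and then Lemma 2, and note that
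$$E\|W^T\{r(y+a)-r(y)\}\|^2/n\le\|a\|^2\max_i\|\tilde X_i\|^2/n\to0 .$$

Let $H(\alpha)$ have rows $\{\pi_i(\alpha)-\pi_i\}\tilde X_i^T$, and write $\hat H=H(\hat\alpha)$. The map $b\mapsto H(\alpha_0+b/\sqrt n)$ has a bounded Lipschitz constant in Frobenius norm. Hence $\|\hat H\|_F=O_p(1)$, and a finite net gives $R(\hat H\beta_0)=o_p(1)$.

With estimated propensities, the profile loss at $\beta_0+t/\sqrt n$ is
$$F\big(y+\hat H\beta_0-Wt/\sqrt n+\hat Ht/\sqrt n\big).$$
The last displacement has length $O_p(n^{-1/2})$, and along it the gradient is within $O_p(1)$ of $r(y)$. It therefore contributes $r(y)^T\hat Ht/\sqrt n+o_p(1)$, uniformly on $\|t\|\le T$. Also $\hat H^Tr(y)/\sqrt n=O_p(1)$, by (A2) and $\sum_i(\hat\pi_i-\pi_i)^2=O_p(1)$. The convexity argument now applies with $\xi_n-\hat H^Tr(y)/\sqrt n$ in place of $\xi_n$. ∎

### Proof of Corollary 1

Let $k^*$ minimize $\log\operatorname{tr}\Sigma_n^{(k)}+\epsilon T_k$. The probability that two of these values lie within $a$ of each other is at most $K^2a/\epsilon$. Each estimated value differs from its counterpart by $o_p(1)$, so $P(\hat k=k^*)\to1$.

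The index $k^*$ depends only on $\mathcal G_n$ and the $T_k$. The conditional central limit theorem in the proof of Theorem 1 therefore applies to it. The variance bound follows from the definition of $k^*$. ∎

### Proof of Corollary 2

Condition (C2) holds because the errors have a common density. Condition (A1) holds almost surely because $E\|\tilde X_1\|^4<\infty$.

*Upper bounds.* Let $\gamma_{-i}$ be the penalized fit to $y$ with patient $i$ omitted. Comparing the two objective functions gives $|r_i|\le|y_i-\gamma_{-i}^TX_i|$. Comparison with $\gamma=0$ gives $n\kappa\|\gamma_{-i}\|^2\le\sum_{j\ne i}y_j^2$. Since $\gamma_{-i}$ is independent of $X_i$, the moment assumptions show that $Er_i^4$ is bounded.

It follows that $\max_i|r_i|=O_p(n^{1/4})$ and $n^{-1}\sum_i\|\tilde X_i\|^2r_i^2=O_p(1)$. With (A1), this gives the second parts of (A2) and (A3).

*Lower bounds.* Let $\mathbb X$ have rows $X_i^T$, and put $\Gamma=\mathbb X\mathbb X^T/(n\kappa)$. The quadratic form
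$$\|z-\mathbb X\gamma\|^2+n\kappa\|\gamma\|^2-z^T(I+\Gamma)^{-1}z$$
is nonnegative, hence jointly convex in $(z,\gamma)$. Adding $2g(\gamma)$ and minimizing over $\gamma$ shows that $2F(z)-z^T(I+\Gamma)^{-1}z$ is convex. Thus $r_i(z)$ increases in $z_i$ with slope at least
$$[(I+\Gamma)^{-1}]_{ii}\ge k_i:=\{1+\|X_i\|^2/(n\kappa)\}^{-1}.$$
In particular $\ell_i\ge k_i$. Because $q\le Cn$, the expectation $E(1/k_i)$ is bounded by a constant $C'$.

Call an index bad if $k_i<a$ or $|r_i|\le a^2$. Markov's inequality and conditioning on everything except $\varepsilon_i$ give
$$P(i\text{ is bad})\le C'a+\sup_uP(u\le\varepsilon_1\le u+2a).$$
This tends to zero as $a\to0$, uniformly in $n$.

By the Cauchy–Schwarz inequality and (A1), the bad indices contribute arbitrarily little to $U_n$, with probability arbitrarily close to one, when $a$ is small. Since $U_n\to U$, for large $n$ we then have $B_n\succeq aU/2$ and $\Omega_n\succeq a^4U/2$ with probability arbitrarily close to one. This gives the first parts of (A2) and (A3). ∎
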